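\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The limits of stable cooperation in inventory models with exemptable ordering costs and bounded order sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multi-firm, multi-item EOQ model with exemptable ordering costs of Fiestras-Janeiro, Garc\'{\i}a-Jurado, Meca and Mosquera when the total size of each order is bounded. Without the bound, the cost can always be shared in a coalitionally stable way. We determine how much of this stability survives. Let $\omega(m)$ be the reciprocal of the smallest weight that occurs in a minimal balanced collection on $m$ players; it follows from a theorem of Alon and V\~u that $\omega(m)=m^{(1/2+o(1))m}$. We first suppose that each coalition partitions its items into groups that are ordered jointly. Then $m$ firms can always share the cost so that no coalition pays more than $\omega(m)$ times its own cost, and no smaller factor can be guaranteed. Next, for the same policies, we bound the factor in terms of the average price of the items, exactly in a range of prices, and we give an explicit allocation rule. Finally, we allow every ordering policy without shortages or disposal. The best factor is then exactly $\sqrt{\omega(m)}$ for all sufficiently large $m$, so it is still superexponential.
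\end{abstract}

\section{Introduction}

Many suppliers waive the shipping charge on orders whose price reaches a given amount. \citet{FGMM} introduced {\em EOQ problems with exemptable ordering costs} to describe firms that buy from such a supplier. They proved that joint ordering is always profitable and that their hd-proportional rule is stable: no coalition of firms pays more than it would on its own. The first problem they leave for future research is the model with upper bounded order sizes, for which they ask for the optimal order sizes, an optimal partition of the items and a sharing rule.

We study this problem when the bound applies to the total size of an order, as the capacity of a truck does. The exemption requires a minimum price and the truck imposes a maximum size, so an order can be exempt only if its average unit price is high enough. This interaction can destroy stability almost completely. We measure the loss by the {\em stability factor}, the smallest $\alpha$ such that the total cost can be shared with no coalition paying more than $\alpha$ times its own cost. Let $1/\omega(m)$ be the smallest weight in a minimal balanced collection on $m$ players. Our results are the following.
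\begin{itemize}
\item If coalitions partition their items into jointly ordered groups, the supremum of the stability factor over the problems with $m$ firms is exactly $\omega(m)$ (Theorem~\ref{th:main}). This sequence begins $1,1,2,3,5,9$ and grows like $m^{(1/2+o(1))m}$. The lower bound needs only $m+1$ items, which differ in nothing but their prices.
\item For the same policies, let $\theta$ be the price of a full truck at the average unit price, divided by the exemption threshold. The hd-proportional rule remains stable if $\theta\geq1$. For $4/5\leq\theta<1$, the supremum of the factor over all numbers of firms is exactly $(2-\theta)/(2-2\theta)$ (Proposition~\ref{pr:rules} and Theorem~\ref{th:theta}).
\item If coalitions may use any policy without shortages or disposal, the supremum is at least $\sqrt{\omega(m)}$ for every $m$, with equality for all sufficiently large $m$ (Theorem~\ref{th:all}).
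\end{itemize}

We now review the closest earlier work. Stable allocations exist in the inventory games of \citet{Meca2004} and, under power-of-two policies, in the joint replenishment games of \citet{Anily2007} and \citet{Zhang2009}. Capacities are known to be able to empty the core. \citet{Faigle1993} studied multiplicative relaxations of the core for bin packing and other games, and \citet{Mercurio2024} found unstable instances of a freight consolidation game. \citet{Bachrach2018} gave bounds on the cost of stabilising general classes of games. For a monotone subadditive cost game, the set cover bound of \citet{Chvatal1979} shows that the stability factor is at most $1+\ln m$. Our games are subadditive but not monotone, because a new member can earn the exemption for the others. We know of no earlier bound on the factor for a model with both an exemption and a capacity.

Balanced collections are due to \citet{Bondareva1963} and \citet{Shapley1967}. The growth of $\omega(m)$ rests on the ill-conditioned $0/1$ matrices of \citet{Alon1997}, who extended a construction of \citet{Hastad1994} and applied it to the closely related indecomposable regular hypergraphs. We claim nothing new about these matrices. The complementation that turns a linear dependence into a balanced collection is also known; see \citet{Bludov2025}. Our contribution is to realise every minimal balanced collection by a choice of prices, and to prove matching upper bounds.

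Section~\ref{s:basic} presents the model and its optimal partitions. Section~\ref{s:firms} determines the stability factor for a given number of firms, and Section~\ref{s:price} studies it for a given average price. Section~\ref{s:all} treats unrestricted policies. Section~\ref{s:end} concludes, and the longest proof is in the Appendix.

\section{A basic problem with bounded order sizes}\label{s:basic}

Demand is deterministic and linear in time, the lead time is zero and shortages are not allowed. The data are:
\begin{itemize}
\item a finite set of items $N$;
\item for each $i\in N$, its demand rate $d_i>0$, its unit holding cost $h_i>0$ per unit of time and its unit price $c_i>0$;
\item the ordering cost $a>0$, which is waived on orders of price at least $B>0$;
\item the largest total number of units $K>0$ that an order can contain.
\end{itemize}
Items of different bulk are covered by measuring all of them in units of load. We write
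\[
g_i=\frac{h_id_i}{2},\qquad u_i=\frac{d_i}{K},\qquad v_i=\frac{c_id_i}{B},\qquad s_i=v_i-u_i .
\]
Any three positive vectors $g,u,v$ arise from suitable data. For a vector $x$ and a set $S$ we write $x(S)=\sum_{i\in S}x_i$, and $\one_S$ is the incidence vector of $S$.

A {\em group} is a non-empty set $S\subseteq N$ of items that are always ordered together. If it places $f$ equally spaced orders per unit of time, each order contains $d_i/f$ units of item $i$ and the holding cost per unit of time is $g(S)/f$. The orders respect the bound if and only if $f\geq u(S)$, and they are exempt if and only if $f\leq v(S)$. We therefore call $S$ {\em exemptable} if $s(S)\geq0$. Define
\[
e(S)=\begin{cases} g(S)/v(S)&\text{if }s(S)\geq0,\\ +\infty&\text{otherwise,}\end{cases}
\qquad\qquad
p(S)=\min_{f\geq u(S)}\Big(af+\frac{g(S)}{f}\Big),
\]
with $e(\emptyset)=p(\emptyset)=0$. These values are attained at $f=v(S)$ and at $f=\max\{u(S),\sqrt{g(S)/a}\}$, respectively. The minimum cost per unit of time of the group is
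\[
\gamma(S)=\min\{e(S),p(S)\}.
\]
Clearly $p(S)\geq a\,u(S)$. By using the sum of the optimal frequencies we also obtain
\begin{equation}\label{eq:cover}
p(R)\leq p(S_1)+\dots+p(S_r)\qquad\text{whenever }R\subseteq S_1\cup\dots\cup S_r .
\end{equation}
Let $CPT(S)$ be the minimum of $\sum_j\gamma(S_j)$ over the partitions of $S$ into groups. Two groups always suffice.

\begin{proposition}\label{pr:two}
For every $S\subseteq N$, $CPT(S)=\min_{F\subseteq S}\{e(F)+p(S\setminus F)\}$.
\end{proposition}

\begin{proof}
The inequality $\leq$ is clear. Conversely, take an optimal partition and let $F$ be the union of its groups with $\gamma=e$. Then $s(F)\geq0$ and $v(F)$ is at least the frequency of each of these groups, so $e(F)$ is at most their total cost. Apply (\ref{eq:cover}) to the other groups.
\end{proof}

\section{A problem with a given number of firms}\label{s:firms}

Let $M$ be a set of $m$ firms, and let the non-empty sets $N_k$, $k\in M$, partition $N$. Put $N_T=\bigcup_{k\in T}N_k$. We call the resulting data $\Pi$ a {\em bounded problem}. Its cost game is $c^\Pi(T)=CPT(N_T)$ for $T\subseteq M$.

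\begin{definition}
Let $w$ be a cost game on $M$ that is positive on non-empty coalitions. Its stability factor $\rho(w)$ is the smallest $\alpha$ for which some $x\in\mathbb{R}^M$ satisfies $x(M)=w(M)$ and $x(T)\leq\alpha\,w(T)$ for all $T\subseteq M$.
\end{definition}

The core is non-empty if and only if $\rho(w)=1$. In general, $1/\rho(w)$ is the largest fraction of $w(M)$ that can be collected without charging any coalition more than its own cost.

A collection $\cB$ of non-empty coalitions with weights $\lambda_T>0$ is {\em balanced} if $\sum_{T\in\cB}\lambda_T\one_T=\one_M$. It is {\em minimal} if the vectors $\one_T$ are linearly independent; it then has at most $m$ members and its weights are unique. The minimal balanced collections are the vertices of the feasible set of the program dual to $\max\{x(M):x(T)\leq w(T)\text{ for all }T\}$. Hence
\begin{equation}\label{eq:dual}
\rho(w)=\max_{\cB}\ \frac{w(M)}{\sum_{T\in\cB}\lambda_Tw(T)},
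\end{equation}
where the maximum can be taken over all balanced collections or over the minimal ones. We define $\omega(m)$ as the largest value of $1/\lambda_T$ over all minimal balanced collections $\cB$ on $m$ players and all $T\in\cB$.

\begin{example}\label{ex:five}
Take $a=2\,000$, $B=200\,000$ and $K=2\,000$. There are six items, each with $d_i=2\,000$ and $h_i=0.05$. Firms $1,2,3,4$ have one item each, with prices $101,101,98,102$. Firm $5$ has two items, with prices $102$ and $95$. A group is exemptable if and only if its average price is at least $100$. Consider the following minimal balanced collection.
\[
\begin{array}{c|ccccc}
T&\{1,2,3\}&\{1,4,5\}&\{2,4,5\}&\{3,4\}&\{3,5\}\\ \hline
\lambda_T&3/5&2/5&2/5&1/5&1/5\\
\text{upper bound on }c^\Pi(T)&50&50&50&50&2\,100
\end{array}
\]
The first four coalitions have average price $100$, and so does the fifth if it orders its cheapest item separately. The weighted sum of the bounds is $500$. But the six prices add up to $599$, so $N$ is not exemptable and $c^\Pi(M)>2\,000$. Hence $\rho(c^\Pi)>4$. If the holding costs tend to zero, the same calculation gives a lower bound that tends to $5$.
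\end{example}

\begin{theorem}\label{th:main}
For every $m\geq1$, the supremum of $\rho(c^\Pi)$ over the bounded problems with $m$ firms is $\omega(m)$. It is approached by problems with $m+1$ items, equal demands, equal holding costs and prices arbitrarily close to $B/K$.
\end{theorem}

The proof uses two lemmas. A {\em balanced family of groups} is a finite list of groups $S_j$, possibly repeated, with weights $\lambda_j>0$ such that $\sum_j\lambda_j\one_{S_j}=\one_N$. A balanced collection $\cB$ on $M$ {\em induces} such a family: replace each $T$ by the groups of an optimal partition of $N_T$, all with weight $\lambda_T$. Then
\begin{equation}\label{eq:induced}
\sum_j\lambda_j\gamma(S_j)=\sum_{T\in\cB}\lambda_Tc^\Pi(T).
\end{equation}
The first lemma would be immediate for a monotone cost. Here it needs an argument, because neither subsets nor unions of exemptable groups need be exemptable.

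\begin{lemma}\label{le:family}
Every balanced family of groups satisfies $CPT(N)\leq\sum_j\gamma(S_j)$.
\end{lemma}

\begin{proof}
Let $E$ be the set of indices $j$ with $\gamma(S_j)=e(S_j)$, and let $R=\bigcup_{j\notin E}S_j$. Arrange the groups $S_j$, $j\in E$, in non-increasing order of $v(S_j)$. Starting at $0$, assign them consecutive intervals of lengths $\lambda_j$, closed on the left and open on the right. Let $S(t)$ be the group whose interval contains $t\geq0$, or the empty set if there is none. The measure $y_i$ of $\{t:i\in S(t)\}$ is at most $1$, and it equals $1$ if $i\notin R$. Put
\[
L=\bigcup_{t\geq1}S(t),\qquad A=\{i\in L: s_i\geq0\text{ or }i\notin R\},\qquad F(t)=S(t)\cup A\quad(0\leq t<1).
\]

First, $N\setminus R\subseteq F(t)$ for every $t\in[0,1)$. Indeed, take $i\notin R$. If $i\in L$, then $i\in A$. If $i\notin L$, then $y_i=1$ forces $i\in S(t)$ for every $t\in[0,1)$.

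Second, some $F(t)$ satisfies $s(F(t))\geq0$. Let $\pi_i$ be the measure of $\{t\in[0,1):i\in F(t)\}$. If $i\notin L$, then $\pi_i=y_i$. If $i\in A$, then $\pi_i=1$, and $s_i\geq0$ or $y_i=1$. If $i\in L\setminus A$, then $s_i<0$ and $\pi_i\leq y_i$. In all cases $s_i\pi_i\geq s_iy_i$, so
\[
\int_0^1s(F(t))\,dt\geq\sum_{i\in N}s_iy_i=\sum_{j\in E}\lambda_js(S_j)\geq0 .
\]

Fix $t$ such that $F=F(t)$ has $s(F)\geq0$. Every $i\in F$ belongs to some $S(t')$ with $t'\geq t$, and $v(S(t'))\leq v(S(t))\leq v(F)$. Thus $g_i/v(F)$ is at most the contribution of $i$ to $e(S(t'))$, and $e(F)\leq\sum_{j\in E}e(S_j)$. Since $N\setminus F\subseteq R$, (\ref{eq:cover}) gives $p(N\setminus F)\leq\sum_{j\notin E}p(S_j)$. Add the two inequalities.
\end{proof}

The second lemma provides the prices. Fix a minimal balanced collection $\cB$ on $M$, a coalition $T_0\in\cB$ and a firm $k_0\in T_0$, and let $\eps=\lambda_{T_0}$. Give each firm $k$ an item, also called $k$, and give firm $k_0$ a second item $*$.

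\begin{lemma}\label{le:prices}
There is $\sigma\in\mathbb{R}^N$ with $\sigma_*=-1$, $\sigma(N)=-\eps$, $\sigma(N_{T_0}\setminus\{*\})=0$ and $\sigma(N_T)=0$ for all $T\in\cB\setminus\{T_0\}$.
\end{lemma}

\begin{proof}
By linear independence there is $z\in\mathbb{R}^M$ with $z(T_0)=-1$ and $z(T)=0$ for the other $T\in\cB$. Then $z(M)=\sum_T\lambda_Tz(T)=-\eps$. Take $\sigma_*=-1$, $\sigma_{k_0}=z_{k_0}+1$ and $\sigma_k=z_k$ for $k\neq k_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In the family induced by a minimal balanced collection, every weight is at least $1/\omega(m)$. Lemma~\ref{le:family} and (\ref{eq:induced}) give $c^\Pi(M)\leq\omega(m)\sum_T\lambda_Tc^\Pi(T)$. By (\ref{eq:dual}), $\rho(c^\Pi)\leq\omega(m)$.

Conversely, apply Lemma~\ref{le:prices} with $\eps=1/\omega(m)$. For a small $\eta>0$, take $a=B=K=1$ and
\[
d_i=1,\qquad h_i=2\eta,\qquad c_i=1+\eta\sigma_i\qquad(i\in N).
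\]
Then $s=\eta\sigma$. Every group with $\sigma(S)=0$ has $e(S)=\eta$, and $p(\{*\})\leq1+\eta$. Therefore
\[
\sum_{T\in\cB}\lambda_Tc^\Pi(T)\leq m\eta+\eps(1+\eta).
\]
Since $s(N)<0$, every partition of $N$ has a group $S$ that is not exemptable, and it costs at least $u(S)\geq1$. So $\rho(c^\Pi)\geq1/(m\eta+\eps(1+\eta))$, which tends to $\omega(m)$ as $\eta\to0$.
\end{proof}

The same calculation works if the item $*$ belongs to an additional firm, because the groups just used form a balanced family. Hence, for $m\geq2$ firms with one item each, the supremum lies between $\omega(m-1)$ and $\omega(m)$.

It remains to estimate $\omega(m)$. Let $\Delta(n)$ be the largest determinant of a $0/1$ matrix of order $n$. Let $\chi(n)$ be the largest absolute value of an entry of the inverse of an invertible $0/1$ matrix of order $n$. Hadamard's inequality gives $\Delta(n)\leq(n+1)^{(n+1)/2}2^{-n}$, and \citet{Alon1997} proved that $\chi(n)=n^{(1/2+o(1))n}$.

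\begin{proposition}\label{pr:omega}
For $m\geq2$, $\chi(m-1)\leq\omega(m)\leq\Delta(m)$. Consequently $\omega(m)=m^{(1/2+o(1))m}$.
\end{proposition}

\begin{proof}
By Cramer's rule, each weight of a minimal balanced collection is a positive integer divided by the absolute value of a $0/1$ determinant of order at most $m$. As $\Delta$ is non-decreasing, $\omega(m)\leq\Delta(m)$.

Take a matrix attaining $\chi(m-1)$ and append a zero to each column, obtaining $b_1,\dots,b_{m-1}\in\{0,1\}^m$. A suitable column $x$ of the inverse satisfies $\sum_jx_jb_j=\one_{\{k\}}$ for some $k$, and $\max_j|x_j|=\chi(m-1)$. Let $X$ be the sum of the positive $x_j$. If $x_j<0$, any coordinate where $b_j$ equals $1$ shows that $X+x_j\geq0$. Thus $X\geq\chi(m-1)$. Put $b_j'=\one_M-b_j$ if $x_j>0$, and $b_j'=b_j$ otherwise. Then
\[
\one_{\{k\}}+\sum_j|x_j|\,b_j'=X\one_M .
\]
The vectors $b_j'$ and $\one_M$ form a basis of $\mathbb{R}^m$. Since $X\neq0$, so do the vectors $b_j'$ and $\one_{\{k\}}$. Dividing by $X$ and discarding zero terms, we obtain a minimal balanced collection in which $\{k\}$ has weight $1/X$.
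\end{proof}

For $m=1,\dots,6$ one has $\Delta(m)=1,1,2,3,5,9$ \citep[Section 5.2]{Ziegler2000}, and $\omega(m)$ takes the same values. For $m=3,4$ use all coalitions of size $m-1$, and for $m=5$ use Example~\ref{ex:five}. For $m=6$ use $\{1,2,3\}$, $\{1,4,5,6\}$, $\{2,4,5\}$, $\{3,4,6\}$, $\{3,5,6\}$, $\{2,6\}$, with weights $\frac59,\frac49,\frac39,\frac29,\frac29,\frac19$.

The next example shows that a second bound, say on volume as well as weight, leaves no finite guarantee even for three firms.

\begin{example}
Suppose that a group must satisfy $f\geq\max\{u(S),u'(S)\}$. Let $N_1=\{1\}$, $N_2=\{2\}$, $N_3=\{3,4\}$, $a=1$ and $g_i=1$ for all $i$. For $V\geq2$ take
\[
v=(V,V,V,3),\qquad \sigma=(1,-1,-1,2),\qquad u=v-\sigma,\qquad u'=v+\sigma .
\]
A group can be exempt if and only if $\sigma(S)=0$. The groups $\{1,2\}$, $\{1,3\}$ and $\{2,3,4\}$ cost at most $1$ each, and $\{4\}$ costs $5.2$. So the costs of the three two-firm coalitions add up to less than $10$. No exempt group contains all of the items $1,2,3$, so the grand coalition pays at least $V$. The stability factor exceeds $V/5$.
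\end{example}

\section{A problem with a given average price}\label{s:price}

In the problems of Theorem~\ref{th:main}, the set of all items narrowly fails to be exemptable. We now show that a large factor requires this. Define
\[
\theta=\frac{v(N)}{u(N)}=\frac KB\cdot\frac{\sum_{i\in N}c_id_i}{\sum_{i\in N}d_i}.
\]
Let $c^0(S)$ be the minimum cost of the group $S$ when order sizes are unbounded. The hd-proportional rule charges item $i$ the amount $\varphi_i=g_i\,c^0(N)/g(N)$. \citet[Section 4]{FGMM} proved that $\varphi(S)\leq c^0(S)$ for all $S\subseteq N$.

For $\theta<1$ we propose another rule. Put $\hat f=\max\{u(N),\sqrt{g(N)/a}\}$, $\beta=a-g(N)/\hat f^{\,2}\geq0$ and
\[
x_i=\frac{2g_i}{\hat f}+\beta u_i-av_i .
\]
The three terms are an hd-proportional charge, a charge for truck space and a rebate on purchases. The {\em rebate rule} divides $CPT(N)$ in proportion to $x$. Under either rule, a firm pays the charges of its items.

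\begin{proposition}\label{pr:rules}
If $\theta\geq1$, the hd-proportional rule gives an allocation in the core of $c^\Pi$. If $\theta<1$, the rebate rule charges every coalition $T$ at most $c^\Pi(T)/(1-\theta)$.
\end{proposition}

\begin{proof}
Every group has $\varphi(S)\leq c^0(S)\leq\gamma(S)$, so $\varphi(S)\leq CPT(S)$ for all $S$. Without the bound, the optimal frequency of $N$ is at least $v(N)$, because the cost decreases on $(0,v(N)]$. If $\theta\geq1$, this frequency respects the bound. Then $CPT(N)\leq c^0(N)=\varphi(N)$, which proves the first claim.

Now let $\theta<1$. For a group $S$ and $f\geq u(S)$,
\[
af+\frac{g(S)}f\geq\beta u(S)+g(S)\Big(\frac f{\hat f^{\,2}}+\frac1f\Big)\geq\beta u(S)+\frac{2g(S)}{\hat f}.
\]
Equality holds for $S=N$ and $f=\hat f$, because $\beta=0$ unless $\hat f=u(N)$. Thus $x(S)\leq p(S)-av(S)$, with equality for $N$. If $S$ is exemptable, the choice $f=v(S)$ gives $p(S)-av(S)\leq e(S)$. Hence $x(S)\leq\gamma(S)$ for every group, and $x(S)\leq CPT(S)$. Finally, $av(N)=\theta a\,u(N)\leq\theta p(N)$, so $x(N)\geq(1-\theta)p(N)\geq(1-\theta)CPT(N)$.
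\end{proof}

By the next result, no rule can improve this guarantee by more than a factor of two.

\begin{theorem}\label{th:theta}
Let $0<\theta<1$ and $\kappa=(2-\theta)/(2-2\theta)$. The supremum of $\rho(c^\Pi)$ over the bounded problems with ratio $\theta$ and any number of firms is at least $\kappa$ and at most $\max\{3,\kappa\}$. In particular, it equals $\kappa$ if $4/5\leq\theta<1$.
\end{theorem}

\begin{proof}
For the lower bound, fix an integer $r\geq2$ and a small $\eta>0$. Take $a=1$ and the following firms, each with one item and with $g_i=\eta$:
\begin{itemize}
\item two large firms, with $u_i=\theta/2$ and $s_i=-r\eta$;
\item $2r-1$ small firms, arranged on a circle, with $u_i=s_i=\eta$;
\item a firm $0$, with $v_0=\eta$ and with $u_0$ chosen so that $v(N)=\theta u(N)$.
\end{itemize}
As $\eta\to0$ we have $u_0\to1-\theta$. For small $\eta$, an exemptable group contains neither firm $0$ nor both large firms, so $c^\Pi(M)\geq u_0+\theta/2$. Give weight $1/(2r)$ to each coalition formed by one large firm and $r$ consecutive small firms. Give weight $1/(2r)$ to each large firm alone, and weight $1$ to $\{0\}$. This collection is balanced, and its weighted cost is at most $1-\theta+\theta/(2r)+o(1)$ as $\eta\to0$. Apply (\ref{eq:dual}), and let $\eta\to0$ and then $r\to\infty$.

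For the upper bound, take a balanced family of groups and put $\Gamma=\sum_j\lambda_j\gamma(S_j)$. By (\ref{eq:dual}) and (\ref{eq:induced}), it suffices to prove that $CPT(N)\leq\max\{3,\kappa\}\Gamma$. Let $E$ be the set of indices with $\gamma(S_j)=e(S_j)$. Let $f_j=v(S_j)$ for $j\in E$, and let $f_j$ attain $p(S_j)$ otherwise. Put
\[
y=\sum_{j\in E}\lambda_j\one_{S_j},\qquad f_E=\sum_{j\in E}\lambda_jf_j=v\cdot y,\qquad f_P=\sum_{j\notin E}\lambda_jf_j .
\]
For each item $i$, the Cauchy--Schwarz inequality gives $\sum_{j:i\in S_j}\lambda_j/f_j\geq1/(f_E+f_P)$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma\geq af_P+\frac{g(N)}{f_E+f_P}.
\end{equation}
Moreover, $u(N)\leq u\cdot y+f_P$ and $u\cdot y\leq f_E\leq v(N)$. It follows that $f_E/f_P\leq\theta/(1-\theta)$, that is, $f_E/2+f_P\leq\kappa f_P$.

If $f_E\leq2f_P$, ordering all items together at frequency $f_E+f_P$ costs at most $3\Gamma$. Suppose then that $f_E>2f_P$. We claim that there is an exemptable group $F$ with
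\begin{equation}\label{eq:half}
u(F)\geq u\cdot y/2\qquad\text{and}\qquad v(F)\geq f_E/2 .
\end{equation}
Given the claim, $u(N\setminus F)\leq f_E/2+f_P$. Order $F$ at frequency $v(F)$ and $N\setminus F$ at frequency $f_E/2+f_P$. Both frequencies exceed $(f_E+f_P)/3$, so the cost is at most $\kappa af_P+3g(N)/(f_E+f_P)$. Now use (\ref{eq:Gamma}).

The claim follows from the usual rounding of a fractional knapsack. Let $N^+=\{i:s_i\geq0\}$ and $J=\{i:s_i<0,\ y_i>0\}$. Each $i\in J$ lies in an exemptable group, so $N^+\cup\{i\}$ is exemptable. If $N^+\cup J$ is exemptable, take it as $F$. Otherwise, by raising coordinates of $y$, we find a point $y'\geq y$ with $s\cdot y'=0$ in the polytope
\[
\{z:\one_{N^+}\leq z\leq\one_{N^+\cup J},\ s\cdot z\geq0\}.
\]
A vertex $z$ maximising $u\cdot z$ has $u\cdot z\geq u\cdot y'=v\cdot y'\geq f_E$. It has at most one fractional coordinate $i$, and then $i\in J$. Take as $F$ the set $\{l:z_l=1\}$, or the set $N^+\cup\{i\}$ if $i$ exists and this set has larger $u$. Then $s(F)\geq0$ and $v(F)\geq u(F)\geq f_E/2\geq u\cdot y/2$, which proves (\ref{eq:half}).
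\end{proof}

\section{A problem with unrestricted ordering policies}\label{s:all}

A partition policy pays the ordering cost on the whole demand of some item even when the exemption is missed very narrowly. One might expect the instability to disappear once the firms can split items between orders and vary their orders over time. We show that, for large $m$, this replaces the worst factor by its square root.

We measure each item by the time for which it covers its demand. An {\em order} for $S\subseteq N$ is then a non-zero vector $q\in\mathbb{R}^N_+$, supported on $S$, with $u\cdot q\leq1$. It is {\em exempt} if $v\cdot q\geq1$, and {\em paid} otherwise. A {\em policy} for $S$ places orders $q^j$ at times $t_j\geq0$, finitely many in each bounded interval and possibly several at once. The stock
\[
I(t)=\sum_{t_j\leq t}q^j-t\one_S
\]
must be non-negative at all times. Thus there are no shortages, and nothing is discarded. The cost of the policy is
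\[
\liminf_{t\to\infty}\frac1t\Big(a\cdot\#\{\text{paid orders in }[0,t]\}+\int_0^t2g\cdot I(t')\,dt'\Big).
\]
Let $\tilde c^{\,\Pi}(T)$ be the infimum of the costs of the policies for $N_T$. Clearly $\tilde c^{\,\Pi}\leq c^\Pi$. Lemma~\ref{le:cyclic} in the Appendix implies that $\tilde c^{\,\Pi}$ is positive on non-empty coalitions, and that the upper limit would define the same game.

\begin{theorem}\label{th:all}
The supremum of $\rho(\tilde c^{\,\Pi})$ over the bounded problems with $m$ firms is at least $\sqrt{\omega(m)}$ and at most $\max\{\sqrt{\omega(m)},\,m(m+2)\}$. In particular, for all sufficiently large $m$ it equals $\sqrt{\omega(m)}=m^{(1/4+o(1))m}$.
\end{theorem}

\begin{proof}
The upper bound is proved in the Appendix, and the last assertion then follows from Proposition~\ref{pr:omega}. For the lower bound, apply Lemma~\ref{le:prices} with $\eps=1/\omega(m)$. For a small $\eta>0$, take $a=1$ and
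\[
u_k=1,\quad v_k=1+\eta\sigma_k,\quad g_k=\eta^{3/4}\quad(k\in M),\qquad\quad u_*=2\eta,\quad v_*=g_*=\eta .
\]
Again $s=\eta\sigma$. A group with $\sigma(S)=0$ contains an item other than $*$, so $v(S)=u(S)\geq1$ and $e(S)=O(\eta^{3/4})$. Also $p(\{*\})=2\sqrt\eta$. Hence
\begin{equation}\label{eq:coal}
\sum_{T\in\cB}\lambda_T\tilde c^{\,\Pi}(T)\leq2\eps\sqrt\eta+O(\eta^{3/4}).
\end{equation}

Now take any policy for $N$ and put $D(t)=-\sigma\cdot I(t)$. Between orders, $D'(t)=\sigma(N)=-\eps$. An exempt order has $u\cdot q\leq1\leq v\cdot q$, so $\sigma\cdot q\geq0$ and the order does not increase $D$. Thus $D$ falls at rate at least $\eps$ as long as no paid order is placed.

Let $R=\eta^{-1/4}/\max_{i\in N}|\sigma_i|$, and take $\eta$ so small that $R\geq1$. Since $\sigma_*=-1$, $g_*=\eta$ and $g_k\geq\eta R|\sigma_k|$, we have
\[
g\cdot I(t)\geq\eta\max\{D(t),\,-R\,D(t)\}.
\]
Consider an interval of length $L$ with no paid order in its interior. Then $D$ is positive on an initial part, of length $L_1\geq0$, and non-positive on the rest, of length $L_2=L-L_1$. The holding cost in the interval is therefore at least
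\[
\eta\eps(L_1^2+RL_2^2)\geq\mu L^2,\qquad\text{where }\mu=\frac{\eta\eps R}{R+1}.
\]
If $[0,t]$ contains $n$ paid orders, they divide it into at most $n+1$ such intervals. As $1+\mu L^2\geq2\sqrt\mu\,L$, the cost incurred in $[0,t]$ is at least $2\sqrt\mu\,t-1$. So $\tilde c^{\,\Pi}(M)\geq2\sqrt\mu$. When $\eta\to0$ we have $R\to\infty$, and (\ref{eq:dual}) and (\ref{eq:coal}) give $\rho(\tilde c^{\,\Pi})\geq(1-o(1))/\sqrt\eps$.
\end{proof}

\section{Concluding remarks and further research}\label{s:end}

The stability theorem of \citet{FGMM} extends to bounded order sizes, under partition policies, whenever a full truck at the average price earns the exemption. It has no useful extension to all bounded problems. The best guarantee for $m$ firms is $\omega(m)$ under partition policies and, for large $m$, $\sqrt{\omega(m)}$ under unrestricted policies. The lower bounds apply to every allocation rule, including rules that make negative charges.

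These are worst-case statements about ratios. The extremal problems have small holding costs and finely tuned prices, and under partition policies a large factor requires $\theta$ to lie just below $1$. Example~\ref{ex:five} shows, however, that a substantial loss already occurs with five firms and integer prices.

Several questions remain. We do not know whether the lower bound in Theorem~\ref{th:theta} is exact for $\theta<4/5$, or whether the lower bound in Theorem~\ref{th:all} is exact for small $m$. It would also be interesting to find the dependence on $\theta$ under unrestricted policies, and the complexity of computing the stability factor of a given problem.

\section*{Appendix}

Here we prove the upper bound in Theorem~\ref{th:all}. A policy for $S$ is {\em cyclic} if it repeats, with some period $\tau$, a finite list of orders whose sum is $\tau\one_S$.

\begin{lemma}\label{le:cyclic}
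For non-empty $S$, the infimum of the costs of the policies for $S$ equals the infimum over cyclic policies, and it is positive.
\end{lemma}

\begin{proof}
Take a policy of cost less than $C$, and fix $\delta\in(0,1)$. For arbitrarily large $t$, the cost incurred in $[0,t]$ is at most $Ct$. Then some $t'\in[(1-\delta)t,t]$ has $2g\cdot I(t')\leq C/\delta$. Follow the policy up to time $t'$. At that time, place further orders that raise the stock of every item in $S$ to $1+\max_iI_i(t')$. Wait until the stocks run out, and repeat. The cost added to each cycle is bounded independently of $t$, so this cyclic policy costs at most $C/(1-\delta)+O(1/t)$. This proves the first claim.

A cyclic policy with $f$ orders per unit of time has at most $v(S)$ exempt orders per unit of time, and its holding cost is at least $g(S)/f$. Its cost is thus at least $a\max\{f-v(S),0\}+g(S)/f$, which is bounded away from zero.
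\end{proof}

\begin{lemma}\label{le:next}
Take a cyclic policy for $S$, an item $i\in S$ and a time $t$ uniformly distributed over a period. Let $t^+$ be the first order time after $t$, and let $q_i^+$ be the total quantity of $i$ ordered at $t^+$. Then $\mathbb{E}(t^+-t)\leq\mathbb{E}I_i(t)$ and $\mathbb{E}q_i^+\leq2\,\mathbb{E}I_i(t)$.
\end{lemma}

\begin{proof}
There are no shortages, so $t^+-t\leq I_i(t)$. For each distinct order time in a period, let $L_j$ be the time elapsed since the preceding one and let $Q_j$ be the total quantity of $i$ ordered. Put $W=\int_0^\tau I_i$. The inequality just noted gives $\sum_jL_j^2/2\leq W$. The periodic function $I_i^2/2$ has derivative $-I_i$ between orders and jumps by at least $Q_j^2/2$ at the $j$th order time, so $\sum_jQ_j^2/2\leq W$. Hence $\mathbb{E}q_i^+=\sum_jL_jQ_j/\tau\leq2W/\tau$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:all}]
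Fix a minimal balanced collection $\cB$. For each $T\in\cB$, fix a cyclic policy for $N_T$, with ordering cost $O_T$ and holding cost $H_T$ per unit of time, and put $C_T=O_T+H_T$. Call $T$ {\em heavy} if $\lambda_T\geq1/m$, and {\em light} otherwise. Since $|\cB|\leq m$, every firm belongs to a heavy coalition. We will prove that
\begin{equation}\label{eq:goal}
\tilde c^{\,\Pi}(M)\leq\sum_{T\text{ light}}\sqrt{\lambda_T}\,C_T+(m+2)\sum_{T\text{ heavy}}C_T .
\end{equation}
The right-hand side is at most $\max\{\sqrt{\omega(m)},m(m+2)\}\sum_T\lambda_TC_T$. So the result follows from (\ref{eq:goal}), Lemma~\ref{le:cyclic} and (\ref{eq:dual}).

\medskip\noindent{\em Step 1: rescaling.}
Extend each policy periodically to the real line. If $T$ is heavy, divide its order times by $\lambda_T$ and keep its quantities. If $T$ is light, divide its order times by $\sqrt{\lambda_T}$ and multiply its quantities by $\sqrt{\lambda_T}$. Either way we obtain a periodic {\em schedule} that meets the demand rates $\lambda_T\one_{N_T}$. Shift the schedules in time independently, each by an amount uniformly distributed over its period. Let $I^T(t)$ be the stock of schedule $T$.

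Together the schedules meet the demand of $N$. We buy the stock $\sum_TI^T(0)$ at time $0$, at bounded cost, and from now on consider only positive times. Orders that were paid before rescaling are placed as scheduled, at cost at most $a$ each. These orders and the stock $I^T$ have an expected cost per unit of time of at most $\sqrt{\lambda_T}\,C_T$ if $T$ is light, and at most $C_T$ if $T$ is heavy.

The rescaled versions of the exempt orders will be called {\em pieces}. Every piece $q$ satisfies $u\cdot q\leq v\cdot q$. The pieces of heavy coalitions also satisfy $v\cdot q\geq1$, but those of light coalitions may now be too small to be exempt.

\medskip\noindent{\em Step 2: packing the pieces.}
Call the times of the paid orders of heavy schedules {\em breakpoints}. They divide time into intervals, and we assign each breakpoint to the interval on its right. Within each interval, list the pieces of all the schedules by due time, breaking ties in a fixed way. Lay them end to end on a line, giving piece $q$ the length $v\cdot q$. Cut the line into segments of length $1$, splitting pieces proportionally; the last segment may be shorter. Turn each segment into one order, placed at the earliest due time of its contents.

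Each such order has $u\cdot q\leq v\cdot q\leq1$, so it respects the bound. All of them are exempt, except possibly the last one of each interval. The additional expected ordering cost per unit of time is thus at most $\sum_{T\text{ heavy}}O_T$. No goods arrive later than scheduled, so we have a policy for $N$. Its stock at time $t$ is $\sum_TI^T(t)$ plus the {\em early stock}, consisting of the goods that have arrived by time $t$ but are due later.

\medskip\noindent{\em Step 3: the early stock.}
Fix $t>0$ and an item $i$. Choose a heavy coalition $T$ with $i\in N_T$, depending only on $i$. Let $t^+$ be the first time after $t$ at which schedule $T$ has an order. We claim that all the early stock at time $t$ is due in $(t,t^+]$. Otherwise, one segment would contain goods due at or before $t$ and goods due after $t^+$. If schedule $T$ has a paid order at $t^+$, these goods are separated by a breakpoint. If not, a piece of length at least $1$ lies between them on the line. Both cases are impossible.

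Now apply Lemma~\ref{le:next}, recalling that the times of schedule $T$ were divided by $\lambda_T$. The expected quantity of $i$ due in $(t,t^+]$ in schedule $T$ is at most $2\,\mathbb{E}I_i^T(t)$, and $\mathbb{E}(t^+-t)\leq\mathbb{E}I_i^T(t)/\lambda_T$. The other schedules have uniform shifts independent of $t^+$, and they supply $i$ at total rate $1-\lambda_T$. Their expected quantity of $i$ due in $(t,t^+]$ is therefore $(1-\lambda_T)\mathbb{E}(t^+-t)$. So the expected early stock of $i$ is at most
\[
\Big(2+\frac{1-\lambda_T}{\lambda_T}\Big)\mathbb{E}I_i^T(t)\leq(m+1)\,\mathbb{E}I_i^T(t).
\]
Multiplying by $2g_i$ and summing over the items, the expected cost of the early stock per unit of time is at most $(m+1)\sum_{T\text{ heavy}}H_T$.

\medskip
In the three steps, a heavy coalition contributes at most $C_T+O_T+(m+1)H_T\leq(m+2)C_T$. Hence the expected cost incurred in $[0,t]$ is at most $t$ times the right-hand side of (\ref{eq:goal}), plus a constant. By Fatou's lemma, some choice of the shifts gives a policy whose cost is at most that right-hand side.
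\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon and V\~u(1997)]{Alon1997}
Alon, N., V\~u, V.H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. {\em Journal of Combinatorial Theory, Series A} 79, 133--160.

\bibitem[Anily and Haviv(2007)]{Anily2007}
Anily, S., Haviv, M. (2007). The cost allocation problem for the first order interaction joint replenishment model. {\em Operations Research} 55, 292--302.

\bibitem[Bachrach et al.(2018)]{Bachrach2018}
Bachrach, Y., Elkind, E., Malizia, E., Meir, R., Pasechnik, D., Rosenschein, J.S., Rothe, J., Zuckerman, M. (2018). Bounds on the cost of stabilizing a cooperative game. {\em Journal of Artificial Intelligence Research} 63, 987--1023.

\bibitem[Bludov and Zuev(2025)]{Bludov2025}
Bludov, M.V., Zuev, N.K. (2025). Enumerating minimal balanced collections. arXiv:2511.19323.

\bibitem[Bondareva(1963)]{Bondareva1963}
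Bondareva, O.N. (1963). Some applications of linear programming methods to the theory of cooperative games (in Russian). {\em Problemy Kibernetiki} 10, 119--139.

\bibitem[Chv\'atal(1979)]{Chvatal1979}
Chv\'atal, V. (1979). A greedy heuristic for the set-covering problem. {\em Mathematics of Operations Research} 4, 233--235.

\bibitem[Faigle and Kern(1993)]{Faigle1993}
Faigle, U., Kern, W. (1993). On some approximately balanced combinatorial cooperative games. {\em Zeitschrift f\"ur Operations Research} 38, 141--152.

\bibitem[Fiestras-Janeiro et al.(2024)]{FGMM}
Fiestras-Janeiro, M.G., Garc\'{\i}a-Jurado, I., Meca, A., Mosquera, M.A. (2024). Evaluating the impact of items and cooperation in inventory models with exemptable ordering costs. arXiv:2402.06545.

\bibitem[H{\aa}stad(1994)]{Hastad1994}
H{\aa}stad, J. (1994). On the size of weights for threshold gates. {\em SIAM Journal on Discrete Mathematics} 7, 484--492.

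\bibitem[Meca et al.(2004)]{Meca2004}
Meca, A., Timmer, J., Garc\'{\i}a-Jurado, I., Borm, P. (2004). Inventory games. {\em European Journal of Operational Research} 156, 127--139.

\bibitem[Mercurio et al.(2024)]{Mercurio2024}
Mercurio, F., Schlicher, L., Rohmer, S.U.K., Van Woensel, T. (2024). Freight consolidation through carrier collaboration -- A cooperative game. Preprint, Optimization Online.

\bibitem[Shapley(1967)]{Shapley1967}
Shapley, L.S. (1967). On balanced sets and cores. {\em Naval Research Logistics Quarterly} 14, 453--460.

\bibitem[Zhang(2009)]{Zhang2009}
Zhang, J. (2009). Cost allocation for joint replenishment models. {\em Operations Research} 57, 146--156.

\bibitem[Ziegler(2000)]{Ziegler2000}
Ziegler, G.M. (2000). Lectures on 0/1-polytopes. In: {\em Polytopes -- Combinatorics and Computation}, DMV Seminar 29, Birkh\"auser, 1--41.

\end{thebibliography}

\end{document}
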